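# Asymptotically Sharp Conditions for Identifiability of Correlated Sources in Switched Spatial Spectrum Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A receiver with $M$ channels can identify on the order of $M^2$ uncorrelated sources, but at most $M$ arbitrarily correlated ones. The usual remedy is to cycle through $T$ configurations and rebuild the covariance matrix of a larger array, which identifies on the order of $M\sqrt T$ sources. This paper finds the limit over all ways of choosing the configurations in advance. With exact covariances, unrestricted source powers, and an interval or a sufficiently large grid of directions, the largest number of sources that can always be identified is $MT/4+O(M\sqrt T)$. The formula holds when full coherence is allowed, and also when the correlation coefficients are bounded by any $\rho>0$. It is attained by explicit beams for which $4K-2$ power readings determine the directions and powers of $K$ sources, whatever the rank of their covariance matrix. The converse covers arbitrary beam patterns. In contrast, antenna switching on a line and generic beams identify only $O(M\sqrt T)$ sources. For well separated sources, growth proportional to $MT$ also survives bounded noise, with a smaller constant.**

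***Keywords*—Sparse Spectrum Estimation, Correlated Sources, Dynamic Arrays, Identifiability, Cauchy Matrices.**

## I. Introduction

Direction finding asks which directions carry power. Since only second order statistics are needed, an array can locate more sources than it has sensors. Nested and coprime arrays with $M$ sensors identify on the order of $M^2$ uncorrelated sources [2], [3]. Multipath, however, makes sources correlated.

Pal and Vaidyanathan [1] asked how many sources remain identifiable in that case, and what part the cross correlations play. They treated the cross terms as bounded noise, and proved recovery when these terms are small compared with the weakest source power. Some such hypothesis is unavoidable for a fixed array. Among any $M+1$ steering vectors one is a combination of the others, so a source can be imitated by correlated sources elsewhere.

The alternative mentioned in [1] is a dynamic array, which connects the $M$ channels to different antennas or analog beams in $T$ time slots [4]–[6]. To our knowledge, the existing guarantees that cover every source covariance work by reconstructing a whole covariance matrix. It may be that of a larger array [5], [6], or the sparse covariance of the sources [7]. For $K$ sources this matrix has on the order of $K^2$ unknown entries, while the data consist of $M^2T$ numbers. Hence $K=O(M\sqrt T)$. Yet only $K$ directions are wanted, and it is natural to ask whether the cross correlations have to be paid for.

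In this paper we show that almost none of them do. Let $K_\rho(M,T)$ be the largest number of sources that some design can always identify from exact covariances, when the correlation coefficients are at most $\rho$ and the powers are unrestricted. For an interval or a sufficiently large grid of directions, and for every $0<\rho\le1$, we prove

$$\left\lfloor \frac{MT+2}{4}\right\rfloor\ \le\ K_\rho(M,T)\ \le\ \frac{MT}{4}+M\sqrt{\frac T2}+M. \tag{1}$$

Thus $K_\rho(M,T)/(MT)\to1/4$ as $T\to\infty$, uniformly in $M$ and $\rho$. The lower bound uses beams that force all cross terms into a subspace of dimension at most $K-1$. The upper bound assumes nothing about the beam patterns.

The closest earlier results concern sparse phase retrieval, which is the case of one channel and a source covariance of rank one. Wang and Xu [8] showed that $4K-2$ generic measurements then suffice on a finite grid. Kapetanovic [9] recovered a sparse vector from $O(K)$ phaseless measurements built from products of Vandermonde matrices. Such products are closely related to Cauchy matrices, and our construction can be viewed as carrying that approach over to covariances of every rank. Generic measurements do not carry over: we show that on the order of $K^2$ are needed once the rank is unrestricted. The algebra behind our construction also underlies the small dimension of products of Reed–Solomon codes [11]. One step of our converse adapts the complement property of [10].

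## II. Support Recovery from Switched Covariance Matrices: Problem Formulation

Directions are represented by electrical angles in a set $\Theta\subset[-\theta_{\max},\theta_{\max}]$, where $\theta_{\max}<\pi$. The set may be finite or infinite. A *design* consists of $T$ maps $\mathbf a_t:\Theta\to\mathbb C^M$, chosen before any data are seen. The vector $\mathbf a_t(\theta)$ is the response of the channels to direction $\theta$ in slot $t$. For finite $S\subset\Theta$, let $\mathbf A_{t,S}$ have the columns $\mathbf a_t(\theta)$, $\theta\in S$.

A *scene* is a finite, possibly empty, support $S$ together with a positive semidefinite source covariance $\mathbf P$ whose powers $p_j=P_{jj}$ are positive. The scene is the same in all slots. It has *level* $\rho$ if

$$|P_{jk}|\le\rho\sqrt{p_jp_k}\qquad\text{for all } j\ne k.$$

Every scene has level 1. The data are the matrices

$$\mathbf R_t=\mathbf A_{t,S}\mathbf P\mathbf A_{t,S}^H,\qquad t=1,\dots,T.$$

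Let $\mathbf v_{jk}\in\mathbb C^{M^2T}$ list the entries of the $T$ matrices $\mathbf a_t(\theta_j)\mathbf a_t(\theta_k)^H$. In vector form the data are

$$\mathbf z=\sum_jp_j\mathbf v_{jj}+\sum_{j\ne k}P_{jk}\mathbf v_{jk}. \tag{2}$$

For $T=1$, this is the splitting into a Khatri–Rao term and a cross term used in [1].

*Definition 1:* A design *identifies $K$ sources at level $\rho$* if any two scenes of level $\rho$ that have at most $K$ sources each and give the same data have the same support. The largest such $K$ over all designs is $K_\rho(M,T)$.

All our impossibility results use the next lemma. For disjoint finite sets of directions $H$ and $J$, let $\mathcal W(H,J)$ be the complex span of the vectors $\mathbf v_{jk}$ with $j,k\in H\cup J$ and at least one of $j,k$ in $H$.

*Lemma 1:* Suppose that $J\neq\emptyset$ and that

$$\sum_{j\in J}\delta_j\mathbf v_{jj}\in\mathcal W(H,J) \tag{3}$$

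for nonzero real numbers $\delta_j$. Let $J_+$ and $J_-$ be the sets where $\delta_j>0$ and $\delta_j<0$. Then for every $\rho>0$, there are two scenes of level $\rho$ with the same data and the distinct supports $H\cup J_+$ and $H\cup J_-$.

*Proof:* By (3), there is a matrix $\mathbf Y$ indexed by $H\cup J$ with $\sum Y_{jk}\mathbf v_{jk}=\mathbf 0$ and $\mathbf Y_{JJ}=\operatorname{diag}(\delta_j)$. Both properties also hold for $\mathbf Y^H$, so we may take $\mathbf Y$ Hermitian. Put

$$\mathbf P=\begin{bmatrix}\lambda\mathbf I+\mathbf Y_{HH}&\mathbf Y_{HJ_+}\\ \mathbf Y_{J_+H}&\mathbf Y_{J_+J_+}\end{bmatrix},\qquad 
\tilde{\mathbf P}=\begin{bmatrix}\lambda\mathbf I&-\mathbf Y_{HJ_-}\\ -\mathbf Y_{J_-H}&-\mathbf Y_{J_-J_-}\end{bmatrix}.$$

After padding with zeros, $\mathbf P-\tilde{\mathbf P}=\mathbf Y$, so the data agree. For large $\lambda$ both diagonals are positive, and all correlation coefficients tend to zero as $\lambda\to\infty$. Both matrices are therefore eventually positive definite and of level $\rho$. ■

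## III. Uniqueness of Support Recovery from Beam Powers

Let $\xi:\Theta\to\mathbb R$ be bounded and injective, and let $g:\Theta\to\mathbb C$ vanish nowhere. Choose distinct real numbers $s_1,\dots,s_L$ larger than $\sup\xi$. The associated *Cauchy beams* have the patterns

$$\beta_\ell(\theta)=\frac{g(\theta)}{s_\ell-\xi(\theta)},\qquad \ell=1,\dots,L. \tag{4}$$

They can be measured $M$ at a time in $\lceil L/M\rceil$ slots.

Such beams can be formed exactly by weighting a uniform linear array (ULA) of $L$ antennas. With $z=e^{i\theta}$ and $\xi=\tan(\theta/2)$, we have $(1+z)\xi=i(1-z)$. The choice $g=(1+z)^{L-1}\prod_\ell(s_\ell-\xi)$ then gives

$$\beta_\ell(\theta)=\prod_{\ell'\ne\ell}\big(s_{\ell'}(1+z)-i(1-z)\big).$$

This is a polynomial in $z$ of degree at most $L-1$, and its coefficients are the antenna weights.

*Theorem 1:* If $L\ge4K-2$, the exact output powers of the beams (4) determine the directions and powers of the sources, among all scenes with at most $K$ sources. If $L\ge4K-1$, they can be computed by $O(K^3)$ arithmetic operations, finding the roots of one polynomial of degree at most $K$, and evaluating $\xi^{-1}$ and $g$.

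*Proof:* Write $\xi_j=\xi(\theta_j)$. Replacing $P_{jk}$ by $g(\theta_j)P_{jk}\overline{g(\theta_k)}$, we may assume $g=1$. The power of beam $\ell$ is then $F(s_\ell)$, where

$$F(s)=\sum_{j,k}\frac{P_{jk}}{(s-\xi_j)(s-\xi_k)}.$$

For $j\ne k$,

$$\frac1{(s-\xi_j)(s-\xi_k)}=\frac1{\xi_j-\xi_k}\left(\frac1{s-\xi_j}-\frac1{s-\xi_k}\right). \tag{5}$$

Consequently

$$F(s)=\sum_j\frac{p_j}{(s-\xi_j)^2}+\sum_j\frac{c_j}{s-\xi_j},\qquad c_j=\sum_{k\ne j}\frac{2\operatorname{Re}P_{jk}}{\xi_j-\xi_k}. \tag{6}$$

Each source produces a double pole whose leading coefficient is its power. It is therefore enough to determine $F$.

Write $F=f/q^2$ with $q(s)=\prod_j(s-\xi_j)$. Then $f$ is real, $\deg f\le2|S|-2$, and $f(\xi_j)=p_jq'(\xi_j)^2>0$. Let $\tilde F=\tilde f/\tilde q^2$ belong to a second scene with the same beam powers. The polynomial

$$G=f\tilde q^2-\tilde fq^2$$

vanishes at every $s_\ell$ and has degree at most $2|S|+2|\tilde S|-2\le4K-2$.

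Suppose $G\ne0$. Then $L=4K-2$, both scenes have $K$ sources, and $G$ is a nonzero multiple of $\prod_\ell(s-s_\ell)$. So $G$ has one strict sign on $\xi(\Theta)$. But $G\ge0$ at the roots of $q$, and $G\le0$ at the roots of $\tilde q$. This contradiction shows that $F=\tilde F$.

For the computation, find a nonzero solution of the linear equations

$$f_1(s_\ell)=F(s_\ell)f_2(s_\ell),\qquad \ell=1,\dots,4K-1, \tag{7}$$

in polynomials with $\deg f_1\le2K-2$ and $\deg f_2\le2K$. One exists, namely $(f,q^2)$. Any nonzero solution has $f_2\ne0$, since otherwise $f_1$ would have too many roots. The polynomial $f_1q^2-ff_2$ has degree at most $4K-2$ and has $4K-1$ roots, so $f_1/f_2=F$. Cancelling common factors yields $q^2$, and hence $q$. The roots of $q$ give the directions, and $p_j=f(\xi_j)/q'(\xi_j)^2$. ■

*Remarks:*

1) **Alignment of the cross terms:** By (5), the cross terms contribute to the beam powers only within a subspace of dimension at most $K-1$. Their magnitude plays no part, and they are not recovered individually.

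2) **Number of sources:** Taking $L=MT$ proves the lower bound in (1). Only the diagonals of the matrices $\mathbf R_t$ are used.

## IV. A Limit on Identifiability for All Designs

Theorem 1 discards all but $M$ of the $M^2$ numbers in each slot, so one might expect better designs to exist. We show that none is better to first order. Since a design may be completely irregular, we begin by finding directions on which it behaves symmetrically. Write $[n]=\{1,\dots,n\}$.

*Definition 2:* The *test matrices* of a tuple $(\theta_1,\dots,\theta_n)$ are the following.

- For each $E\subset[n]^2$, the matrix with columns $\mathbf v_{jk}$, $(j,k)\in E$.
- For each $G\subset[n]$ and each set of slots, the matrix obtained by stacking $\mathbf A_{t,G}$ over those slots.

A tuple of distinct directions is *homogeneous* if permuting it leaves the rank of every test matrix unchanged.

*Lemma 2:* For all $M,T,n$ there is a number $N_0$ such that every design on at least $N_0$ directions has a homogeneous $n$-tuple.

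*Proof:* There are $Q=2^{n^2}+2^{n+T}$ test matrices. Put

$$\eta=\frac1{4nQ},\qquad D=\binom{2MT+2n}{2n},\qquad N_0=n^2\eta^{-D}.$$

We may assume $|\Theta|=N_0$. Let $\mathcal F$ be the space of functions on $\Theta$ that are polynomials of degree at most $2n$ in the entries of the $\mathbf a_t(\theta)$ and their conjugates. Its dimension is at most $D$. Every minor of a test matrix belongs to $\mathcal F$ as a function of any one $\theta_j$.

Start with $\Theta'=\Theta$. Whenever some $f\in\mathcal F$ vanishes on more than a fraction $\eta$ of $\Theta'$ but not on all of it, replace $\Theta'$ by the zeros of $f$ in $\Theta'$. Each replacement lowers the dimension of the restriction of $\mathcal F$ to $\Theta'$. The process therefore stops within $D$ steps, with $|\Theta'|\ge n^2$.

We claim that a function $\phi$ on $(\Theta')^n$ that lies in $\mathcal F$ in each variable, and is not identically zero, vanishes on at most a fraction $n\eta$ of the tuples. This follows by the induction used for the Schwartz–Zippel lemma [12]. Choose $\theta^*$ with $\phi(\cdot,\theta^*)\not\equiv0$. Outside a fraction $(n-1)\eta$ of the choices of the first $n-1$ variables, $\phi$ is nonzero at $\theta_n=\theta^*$. For each such choice, $\phi$ vanishes for at most a fraction $\eta$ of the values of $\theta_n$.

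For each test matrix, apply the claim to a minor that attains its maximum rank over $(\Theta')^n$. At least three quarters of the tuples then attain all $Q$ maximum ranks at once. Fewer than half of the tuples have a repeated entry, so some tuple of distinct directions attains them all. The maximum ranks are invariant under permutations of the indices, and this tuple is therefore homogeneous. ■

The next lemma shows that, on a homogeneous tuple, a small set of directions can absorb every cross term.

*Lemma 3:* Let $h=\lfloor M\sqrt{2T}\rfloor$. Split a homogeneous tuple into sets $H$ and $J$ with $|H|=h$. Then $\mathbf v_{jk}\in\mathcal W(H,J)$ for all distinct $j,k\in J$.

*Proof:* The set $H\cup\{j,k\}$ contains $\binom{h+2}2>M^2T$ unordered pairs $\{a,b\}$. Go through them in any order, adjoining $\mathbf v_{ab}$ and $\mathbf v_{ba}$ to a growing span. The dimension can increase at most $M^2T$ times. Hence, for some pair, both vectors lie in the span of the vectors of the other pairs.

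This statement is an equality between the ranks of two test matrices. By homogeneity it holds for every pair in $H\cup\{j,k\}$, and in particular for $\{j,k\}$. All the other pairs meet $H$. ■

We also need to divide $J$ evenly between the two scenes of Lemma 1.

*Lemma 4:* Let $\delta_1,\dots,\delta_m$, $m\ge2$, be pairwise linearly independent linear functionals on a finite dimensional real vector space. At some point, exactly $\lceil m/2\rceil$ of them are positive and the rest are negative.

*Proof:* Choose $\mathbf u$ where none vanishes, and suppose that $c$ are positive there. The pairwise intersections of the kernels have codimension two. So $\mathbf u$ can be joined to $-\mathbf u$ by a polygonal path that crosses the kernels one at a time. Along this path, the number of positive functionals moves in unit steps from $c$ to $m-c$, and it passes through $\lceil m/2\rceil$. ■

From now on, $N_0(M,T)$ denotes the number in Lemma 2 for

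$$n=\lfloor MT/2\rfloor+M+2. \tag{8}$$

*Theorem 2:* Let $|\Theta|\ge N_0(M,T)$ and $0<\rho\le1$. If a design identifies $K$ sources at level $\rho$, then

$$K\le\frac{MT}4+M\sqrt{\frac T2}+M.$$

*Proof:* Take a homogeneous tuple $S$ of the size (8). Since $\sqrt{2T}\le T/2+1$, we have $h\le n-2$. Split $S$ into $H$ and $J$ with $|H|=h$.

Let $\mathbf B_1$ be the stack of the matrices $\mathbf A_{t,S}$ for $t\le\lceil T/2\rceil$, and let $\mathbf B_2$ be the stack of the rest. Each has at most $n-2$ rows. In each, some $n-2$ columns span the column space, and by homogeneity any $n-2$ columns do. Thus any two coordinates of a null vector of $\mathbf B_1$, or of $\mathbf B_2$, can be prescribed freely.

In particular, no coordinate vanishes identically on $\ker\mathbf B_2$. Fix $\mathbf w\in\ker\mathbf B_2$ with no zero entry. For $\mathbf u\in\ker\mathbf B_1$, put

$$\mathbf X=\mathbf u\mathbf w^H+\mathbf w\mathbf u^H.$$

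This is the construction behind the complement property [10]. Each $\mathbf A_{t,S}$ annihilates $\mathbf u$ or $\mathbf w$, so

$$\sum_{j,k}X_{jk}\mathbf v_{jk}=\mathbf 0. \tag{9}$$

By Lemma 3, every term of (9) other than the diagonal terms on $J$ lies in $\mathcal W(H,J)$. Hence (3) holds with

$$\delta_j(\mathbf u)=2\operatorname{Re}(u_j\overline{w_j}),\qquad j\in J.$$

These real linear functionals on $\ker\mathbf B_1$ are pairwise independent, because any two coordinates of $\mathbf u$ are free. Choose $\mathbf u$ by Lemma 4. Lemma 1 then gives two scenes of level $\rho$ with equal data and different supports, each with at most $h+\lceil(n-h)/2\rceil$ sources. Therefore

$$K\le\frac{n+h-1}2\le\frac{MT}4+M\sqrt{\frac T2}+\frac{M+1}2.\qquad■$$

*Corollary 1:* If $|\Theta|\ge N_0(M,T)$, and in particular if $\Theta$ is an interval, then (1) holds for every $0<\rho\le1$.

For one channel and unrestricted correlation, the error term can be reduced to a single source.

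*Theorem 3:* If $|\Theta|\ge N_0(1,T)$, then

$$\lfloor (T+2)/4\rfloor\le K_1(1,T)\le\lfloor T/4\rfloor+1.$$

Thus, on an interval of directions, the least number of power readings that identifies $K$ arbitrarily correlated sources lies between $4K-4$ and $4K-2$.

*Proof:* The lower bound follows from Theorem 1. Suppose that a design identifies $K=\lfloor T/4\rfloor+2$ sources, so that $T\le4K-5$. Put $m=2K-2$. Since $m+1$ does not exceed (8), there is a homogeneous tuple $\theta_0,\dots,\theta_m$. Let $H=\{0\}$ and $J=[m]$. By homogeneity, each slot responds to all of these directions or to none. Discard the slots of the second kind.

The vectors $\mathbf c_j=(a_t(\theta_j))_t$, $0\le j\le m$, are linearly independent. Otherwise a dependence could be split as $\mathbf x-\tilde{\mathbf x}$, with disjoint supports of size at most $K$. The covariances $\mathbf x\mathbf x^H$ and $\tilde{\mathbf x}\tilde{\mathbf x}^H$ would then give the same data.

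Since $\mathbf v_{j0}=\operatorname{diag}(\overline{\mathbf c_0})\mathbf c_j$, it follows that $\dim\mathcal W(H,J)\ge m+1$. Modulo $\mathcal W(H,J)$, the vectors $\mathbf v_{jj}$, $j\in J$, therefore have rank at most $T-m-1\le m-2$. By homogeneity, any $m-2$ of them span the rest modulo $\mathcal W(H,J)$.

So any two coordinates of a complex solution $(\delta_j)$ of (3) can be prescribed. The solutions are closed under conjugation, because $\overline{\mathbf v_{jk}}=\mathbf v_{kj}$ when $M=1$. The same freedom therefore holds for real solutions. Lemmas 4 and 1 now give two scenes of $K$ sources with equal data and different supports, a contradiction. ■

*Remarks:*

1) **Role of the cross correlation:** Let $M\ge2$ and $M_1=\lfloor M/2\rfloor$. Following the nested array [2], keep $M_1$ antennas at positions $0,\dots,M_1-1$, and step the other channels through the positive multiples of $M_1$. This measures all lags up to $\lfloor M^2/4\rfloor T$, and so identifies that many exactly uncorrelated sources. By Corollary 1, allowing any level $\rho>0$ costs a factor of order $M$. Allowing full coherence costs nothing more to first order.

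2) **Relation to [1]:** The scenes in Lemma 1 have small correlation coefficients because the sources in $H$ are strong. The hypothesis of [1] instead compares the unnormalized correlations with the weakest power, so the results do not conflict.

3) **Size of the grid:** The number $N_0$ is very large because arbitrary patterns are allowed. If the patterns are real analytic on an interval, a minor that is not identically zero vanishes only on a null set. Almost every tuple is then homogeneous, so the bound of Theorem 2 applies to that design on almost every grid of the size (8).

## V. Antenna Switching and Generic Beams

The two most familiar kinds of design fall short of (1), whichever estimator is used. A *switched linear array* has $\mathbf a_t(\theta)=(e^{ix_{t,1}\theta},\dots,e^{ix_{t,M}\theta})^T$, where the positions $x_{t,m}$ are arbitrary real numbers. This includes the dynamic arrays of [5].

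*Theorem 4:* Let $0<\rho\le1$.

(a) If $\Theta$ contains $2\lfloor M\sqrt T\rfloor+1$ equally spaced directions, a switched linear array identifies at most $2M\sqrt T$ sources at level $\rho$.

(b) If $\Theta$ is finite and $|\Theta|\ge2M\lceil\sqrt T\rceil$, Lebesgue almost every design identifies fewer than $2M\lceil\sqrt T\rceil$ sources at level $\rho$.

*Proof:* (a) Put $r=\lfloor M\sqrt T\rfloor$, and index the equally spaced directions by $-r,\dots,r$. The $(r+1)^2>M^2T$ vectors $\mathbf v_{jk}$ with $0\le j,k\le r$ are dependent, so some $\mathbf v_{ab}$ is a combination of the others.

The entries of $\mathbf v_{jk}$ have the form $e^{i(x\theta_j-x'\theta_k)}$. Hence a single diagonal matrix maps each of these vectors $\mathbf v_{jk}$ to $\mathbf v_{j-a,k-b}$. Applying it expresses $\mathbf v_{00}$ as a combination of other vectors with indices between $-r$ and $r$. Lemma 1 with $J=\{0\}$ gives an ambiguity with at most $2r+1$ sources.

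(b) Put $r=\lceil\sqrt T\rceil$, and choose disjoint groups $G_1,\dots,G_r,G'_1,\dots,G'_r$ of $M$ directions each. Assign a different pair $(a,b)\in[r]^2$ to each slot. Consider the design whose response in that slot is the identity matrix on $G_a$ and on $G'_b$, and zero elsewhere. Its cross vectors on these directions include the standard basis of $\mathbb C^{M^2T}$.

The corresponding determinant is thus a nonzero polynomial in the real and imaginary parts of the design. For almost every design, these cross vectors therefore span $\mathbb C^{M^2T}$, and their span contains each $\mathbf v_{jj}$. Apply Lemma 1 with $J$ equal to one of the $2Mr$ directions and $H$ equal to the rest. ■

## VI. Support Recovery Under Noise

Theorem 1 concerns exact data, and the system (7) can be badly conditioned. We now show that, for separated sources, the same cancellation gives a stable guarantee with ordinary steered beams.

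Take a ULA of $L=7n$ antennas, with steering vector $\mathbf e(\theta)=(e^{im\theta})_{m=0}^{L-1}$ and covariance $\mathbf R=\sum_{j,k}P_{jk}\mathbf e(\theta_j)\mathbf e(\theta_k)^H$. In $\lceil2L/M\rceil$ slots, measure the beam powers

$$b_\nu=L^{-2}\,\mathbf e(\pi\nu/L)^H\,\mathbf R\,\mathbf e(\pi\nu/L),\qquad \nu=0,\dots,2L-1. \tag{10}$$

Distances between directions are taken modulo $2\pi$.

We use the following inequality of Montgomery and Vaughan [13]. If the points $\theta_j$ are at least $\Delta$ apart, then

$$\Big|\sum_{j\ne k}\frac{x_j\overline{x_k}}{\sin((\theta_j-\theta_k)/2)}\Big|\le\frac{2\pi}{\Delta}\sum_j|x_j|^2. \tag{11}$$

*Lemma 5:* Let $\theta_0$ belong to a set of points that are at least $4\pi/n$ apart. There is a function $U(\theta)=\sum_{m=0}^{n-1}u_me^{im\theta}$ that equals 1 at $\theta_0$, vanishes at the other points, and satisfies $\|\mathbf u\|_2^2\le2/n$. In particular, $|U|^2\le2$.

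*Proof:* Up to a unitary diagonal scaling, the Gram matrix of the vectors $(e^{im\theta_j})_{m<n}$ has entries $\sin(n(\theta_j-\theta_k)/2)/\sin((\theta_j-\theta_k)/2)$. Expand the numerator into two exponentials and apply (11) to each. The least eigenvalue is then at least $n-n/2$. So the interpolant of least norm has $\|\mathbf u\|_2^2\le2/n$, and the Cauchy–Schwarz inequality gives $|U|^2\le2$. ■

*Theorem 5:* Consider two scenes with arbitrary correlations, in each of which the sources are at least $56\pi/L$ apart. Suppose that the beam powers (10) of both lie within Euclidean distance $\epsilon$ of the measured vector. Put $C=5000$. Then every source of either scene with power $p>C\epsilon$ has a source of the other scene within distance

$$\frac{C\epsilon}{Lp}.$$

*Proof:* Consider the diagonal sums used in redundancy averaging [14],

$$r_\ell=\frac1L\sum_{m=0}^{L-1-\ell}R_{m+\ell,m},\qquad r_{-\ell}=\overline{r_\ell},\qquad 0\le\ell<L.$$

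We have $b_\nu=L^{-1}\sum_{|\ell|<L}r_\ell e^{-i\pi\nu\ell/L}$. Marking the second scene with tildes, Parseval's identity gives

$$\sum_{\ell=0}^{L-1}|r_\ell-\tilde r_\ell|^2\le2L\epsilon^2.$$

With $z_j=e^{i\theta_j}$, a cross term contributes to $r_\ell$ a fixed multiple of

$$z_j^\ell\sum_{m=0}^{L-1-\ell}(z_j/z_k)^m=\frac{z_j^\ell-(z_j/z_k)^Lz_k^\ell}{1-z_j/z_k}.$$

Hence $r_\ell=\sum_j(\alpha_j-p_j\ell/L)z_j^\ell$ for $0\le \ell<L$, where the $\alpha_j$ do not depend on $\ell$.

Suppose that $\Psi(\theta)=\sum_{\ell=0}^{L-1}\psi_\ell e^{i\ell\theta}$ vanishes on both supports. Then $\sum_\ell\psi_\ell r_\ell=(i/L)\sum_jp_j\Psi'(\theta_j)$, and similarly for the second scene. Therefore

$$\Big|\sum_jp_j\Psi'(\theta_j)-\sum_j\tilde p_j\Psi'(\tilde\theta_j)\Big|\le L\sqrt{2L}\,\epsilon\,\|\boldsymbol\psi\|_2. \tag{12}$$

Let $\theta_0\in S$ have power $p>C\epsilon$. Let $\tilde\theta$ be a nearest point of $\tilde S$, with power $\tilde p$, represented so that $d=|\tilde\theta-\theta_0|\le\pi$. If $\tilde S$ is empty, take $d=\pi$ and $\tilde p=0$.

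The sets $S$ and $\{\theta_0\}\cup(\tilde S\setminus\{\tilde\theta\})$ are both $4\pi/n$ separated. Let $U$ and $\tilde U$ be their interpolants from Lemma 5, and put $V=|U\tilde U|^2$. Then $V\ge0$ and $V(\theta_0)=1$. Both $V$ and $V'$ vanish on $S\setminus\{\theta_0\}$ and on $\tilde S\setminus\{\tilde\theta\}$. The frequencies of $V$ have modulus at most $2n-2$, and

$$\frac1{2\pi}\int_{-\pi}^{\pi} V^2\le\frac8{2\pi}\int_{-\pi}^{\pi}|U|^2\le\frac{16}n.$$

So whenever $|\Psi|\le V$, the right side of (12) is at most $105n\epsilon$.

Suppose first that $d\ge1/(2n)$. Put $\mu=\min(n,\lfloor\pi/d\rfloor)$, so that $1/4\le\mu d/2\le\pi/2$. Take

$$\Psi(\theta)=e^{i\gamma\theta}V(\theta)\sin\frac{n(\theta-\theta_0)}2\,\sin^2\frac{\mu(\theta-\tilde\theta)}2,\qquad\gamma=\frac{5n}2-2+\mu.$$

Its frequencies are integers in $[0,7n-4]$, and only the term at $\theta_0$ survives in (12). Hence $p(n/2)\sin^2(1/4)\le105n\epsilon$. This gives $p\le3500\epsilon$, a contradiction.

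Thus $d<1/(2n)$, and we may assume $d>0$. Now take

$$\Psi(\theta)=e^{i\gamma\theta}V(\theta)\sin\frac{n(\theta-\theta_0)}2\,\sin\frac{n(\theta-\tilde\theta)}2,\qquad\gamma=3n-2.$$

Its frequencies are integers in $[0,6n-4]$. The left side of (12) equals

$$\frac n2\sin\frac{nd}2\,\Big|p+\tilde p\,V(\tilde\theta)e^{i\gamma(\tilde\theta-\theta_0)}\Big|.$$

Since $\gamma d<\pi/2$, the last factor is at least $p$. Therefore $pn^2d/(2\pi)\le105n\epsilon$, and $d\le1470\pi\epsilon/(Lp)\le C\epsilon/(Lp)$. The two scenes play symmetric roles. ■

For a fixed interval of directions, the separation condition permits a number of sources proportional to $MT$. The error bound does not depend on that number, on the correlations, or on the powers of the other sources. The ambiguities in Theorem 4(a) can be spread evenly over the whole interval, so antenna switching remains limited even for separated sources. The constants in Theorem 5 have not been optimized.

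## VII. Numerical Example

Take $g=1$ and three fully coherent sources at $\xi=-1,0,1$, with amplitudes $1,-2,1$. The eleven Cauchy beams with $s=2,\dots,12$ return the powers $1/9,\ 1/144,\ 1/900,\dots$. Solving (7) gives

$$F(s)=\frac4{s^2(s^2-1)^2}=\frac1{(s+1)^2}+\frac4{s^2}+\frac1{(s-1)^2}+\frac3{s+1}-\frac3{s-1}.$$

The double poles show the three directions and the powers $1,4,1$. The coherence affects only the last two terms.

Table I evaluates the bounds of Theorems 1–4 for larger problems.

**TABLE I.** Slots needed to identify $K$ arbitrarily correlated sources on an interval from exact data

| $M$ | $K$ | Any design needs at least | Cauchy beams use | A switched linear array needs at least |
|---|---|---|---|---|
| 1 | 100 | 396 | 398 | 2500 |
| 4 | 200 | 161 | 200 | 625 |
| 4 | 1000 | 911 | 1000 | 15625 |

## VIII. Conclusion

With exact data, unrestricted powers and sufficiently many candidate directions, a receiver with $M$ channels and $T$ preset configurations can identify $MT/4+O(M\sqrt T)$ correlated sources, and no more. Cauchy beams attain the leading term from power readings alone, by confining the cross terms to a small subspace. Switched linear arrays and generic beams reach only $O(M\sqrt T)$. Under bounded noise, we proved growth proportional to $MT$ for separated sources, with a smaller constant. The best constant in that setting, and the true size of the second order term in (1), remain open.
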